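\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathcal A}
\newcommand{\Net}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\setlist[enumerate]{leftmargin=*,label=(\roman*)}

\title{\bf Design-based inference for ROC curves\\ from the center to the tails,\\ with nonparametric covariate adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a completely randomized experiment, the receiver operating characteristic (ROC) curve compares the two potential outcome distributions through ranks alone.
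Existing design-based theory treats a fixed level, a fixed interior range of levels and a single tail level separately, and adjusts linearly for a fixed number of covariates.
We prove one Gaussian approximation, for a weighted rank estimator, that covers all three settings.
It requires local linearity of the finite-population curve, together with dimension and Lindeberg conditions on regression residuals.
It allows a growing number of covariates and gives conservative confidence bands that extend into both tails at once.
We then show that linear adjustment for finitely many covariates with uniformly integrable squares has no first-order benefit in the tail.
For randomly sampled populations, under smoothness, approximation and nondegeneracy conditions, our estimator with cell indicators attains the local asymptotic minimax bound at fixed and tail levels.
In the simulation model of Li and Yu (2026) with equal allocation, this divides the asymptotic tail variance by about $28$.
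In a second model it improves the rate of convergence.
\end{abstract}

\section{Introduction}

A treatment can move the extremes of an outcome distribution quite differently from its center.
The causal ROC curve $R_n(\alpha)$ describes such effects by the share of treatment potential outcomes above the cutoff for the top $\alpha$ fraction of control potential outcomes.
\citet{LY} introduced this estimand for a fixed population of $n$ units under complete randomization.
They proved asymptotic normality at a fixed $\alpha$, with and without linear adjustment for a fixed number of covariates, a functional limit theorem on a fixed interior interval, and asymptotic normality at one level $\alpha_n\to0$ under regular variation.
Their band therefore excludes the tails, and their tail interval applies to one level chosen in advance.
The tails are also where data are scarce and covariates would be most useful.
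This leaves two questions:
(i) Can a single band cover the center and both tails?
(ii) How much precision can covariates provide in the tail, and can a rank-based estimator obtain all of it?

Our contributions are as follows.
First, we propose a weighted empirical ROC curve whose weights depend only on the covariates and the assignment.
We prove its asymptotic normality along any sequence of levels at which $R_n$ is locally linear and the population regression residuals satisfy dimension, Lindeberg and nondegeneracy conditions (Theorem~\ref{t:clt}).
These conditions follow from those of \citet{LY}, both at fixed levels and in the tail.
They involve no limiting distribution and no regular variation, and they allow heavy ties and a growing number of covariates.
One slope estimator serves every regime, and the resulting interval is asymptotically no longer than theirs (Theorem~\ref{t:interval}).

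Second, under uniform versions of these conditions, we prove a Gaussian approximation and the validity of a multiplier band over sets of levels that change with $n$ (Theorem~\ref{t:band}).
For populations sampled from a law with a smooth ROC curve, the band covers every level at which $\alpha$ and $R(\alpha)$ are at least $(\log n)^3/n$ away from zero and one.
Its critical value is only $O_P\{(\log\log n)^{1/2}\}$ (Corollary~\ref{c:whole}).

Third, we determine what covariates can achieve in the tail.
Linear adjustment for finitely many covariates with uniformly integrable squares gains nothing to first order (Proposition~\ref{p:nogain}).
For randomly sampled populations that satisfy Assumption~\ref{a:iid} and a nondegeneracy condition, our estimator with cell indicators is locally asymptotically minimax among all estimators, including those that use numerical outcomes (Theorem~\ref{t:eff}).
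The variance left after adjustment can be of smaller order than the unadjusted variance.
Theorems~\ref{t:clt}--\ref{t:band} cover this case because all their error terms are measured against the residual scale.

The weights come from the literature on average treatment effects with many covariates \citep{LD,CMO,CMA,LYW}.
In particular, \citet{LYW} obtain the oracle variance with $o(n)$ covariates, and \citet{ZWLZ} study the diagonal-free correction that we use.
Those results concern one fixed outcome vector.
Here the correction must be controlled along all thresholds and then inverted, although it need not be monotone.
Inverting an adjusted distribution function is familiar from survey sampling \citep{RKM}, and our slope estimator adapts the device of \citet{W}.
The proofs use the coupling of \citet{H} and the smoothing method of \citet{CCK13}.

For distributional effects at interior levels, flexible adjustment has been studied in superpopulation models by \citet{JPTZ} and \citet{OYHB}, and weighting by \citet{Lou}.
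Design-based results are available for quantile effects at fixed levels \citep{HW} and for pairwise comparisons \citep{CL}.
\citet{Z} studies extremal quantile effects in a superpopulation.
The closest work remains \citet{LY}, and references to their numbered statements are to their main text.

\textbf{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum and Frobenius norms, $\circ$ for the entrywise product, and $\one$ for the vector of ones.
For $y\in\mathbb R^n$, $y^c$ is $y$ minus its mean.
The standard normal distribution function is $\Phi$, and $z_v=\Phi^{-1}(v)$.
Positive constants $c,C$ do not depend on $n$ or $\alpha$ and may change between appearances.
Dependence on $n$ is often suppressed.

\section{Framework}

\subsection{ROC curve}

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(0),Y_i(1)$ and fixed covariates.
The assignment $Z\in\{0,1\}^n$ is uniform over vectors with $n_1$ ones, and we observe the covariates, $Z$ and $Y_i(Z_i)$.
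Throughout, $p=n_1/n$ has a limit in $(0,1)$.
Put
\[
p_1=p,\quad p_0=1-p,\quad \zeta=Z-p\one,\quad w_1=\zeta/p_1,\quad w_0=-\zeta/p_0,
\]
so that $1+w_{iz}=\ind(Z_i=z)/p_z$.

It is convenient to move the threshold continuously.
Let $t_1>\dots>t_J$ be the distinct values among all potential outcomes.
For $\theta=j-1+\lambda$ with $\lambda\in[0,1]$, define
\[
y_{iz}(\theta)=\ind\{Y_i(z)>t_j\}+\lambda\ind\{Y_i(z)=t_j\},\qquad N_z(\theta)=\sum_{i=1}^n y_{iz}(\theta).
\]
Each coordinate of $y_z(\theta)$ is continuous and nondecreasing, from $0$ to $1$. Hence
\begin{equation}\label{e:path}
\|y_z(\theta)-y_z(\theta')\|^2\le|N_z(\theta)-N_z(\theta')|.
\end{equation}
For $\alpha\in(0,1)$, let $\theta_\alpha$ be the largest solution of $N_0(\theta)=n\alpha$.
The ROC curve of \citet{LY}, with their treatment of ties, is
\[
R_n(\alpha)=N_1(\theta_\alpha)/n .
\]

\subsection{Residuals and their scales}

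Let $H=(h_{ij})$ be the orthogonal projection onto the span of $\one$ and $d=d_n\ge0$ covariate columns.
These columns may be any functions of the baseline variables.
Given a nonrandom slope $r=r_n(\alpha)\ge0$, define
\begin{gather*}
e_z(\alpha)=(I-H)y_z(\theta_\alpha),\qquad u(\alpha)=\frac{e_1}{p_1}+\frac{re_0}{p_0},\\
\sigma(\alpha)^2=p_0p_1\|u\|^2,\qquad
s(\alpha)^2=\frac{\|e_1\|^2}{p_1}+\frac{r^2\|e_0\|^2}{p_0}=\sigma(\alpha)^2+\|e_1-re_0\|^2 .
\end{gather*}
The statistic $\zeta^\top u/n$ is the linearized error of an oracle that knows the best linear adjustment.
Its variance is $\sigma^2/\{n(n-1)\}$, and $s^2$ is the Neyman bound for $\sigma^2$.
We take $s>0$ throughout.

The vertical and horizontal scales of the problem, in numbers of units, are
\[
\kappa_1(\alpha)=s,\qquad \kappa_0(\alpha)=\min\bigl[s/r,\{n\alpha(1-\alpha)\}^{1/2}\bigr],
\]
with $s/0=\infty$. They satisfy $\|e_z\|\le\kappa_z$ and $r\kappa_0\le s$.
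Our conditions concern two quantities:
\begin{align*}
\Lambda(\alpha;M)&=s^{-1}\sup\bigl\{|nR_n(\alpha+t/n)-nR_n(\alpha)-rt|:\ |t|\le M\kappa_0,\ 0<\alpha+t/n<1\bigr\},\\
\eps(\alpha)&=\max_{z=0,1}\frac{\sqrt{d_z}+\|e_z\|_\infty}{\kappa_z},
\qquad\text{where}\quad d_z(\alpha)=1+\sum_{i=1}^n h_{ii}\,y^c_{iz}(\theta_\alpha)^2 .
\end{align*}
The first measures departure from linearity.
The second compares the effective dimension $d_z\le d+2$ and the largest residual with the scale of the noise.

\section{Pointwise inference}

\subsection{Estimation}

Let $H^\circ$ be $H$ with its diagonal set to zero.
Put $\ell_z=H^\circ w_z$, and let $\bar\ell_z$ be the mean of $\ell_{iz}$ over arm $z$.
Define
\[
\wh N_z(\theta)=\sum_{i:Z_i=z}\frac{1-\ell_{iz}+\bar\ell_z}{p_z}\,y_{iz}(\theta).
\]
The weights sum to $n$ in each arm, so $\wh N_0$ runs continuously from $0$ to $n$.
Let $\wh\theta_\alpha$ be the largest solution of $\wh N_0(\theta)=n\alpha$. Our estimator is
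\[
\wh R_n(\alpha)=\wh N_1(\wh\theta_\alpha)/n .
\]
We set $\wh R_n(\alpha)=0$ for $\alpha\le0$ and $\wh R_n(\alpha)=1$ for $\alpha\ge1$.

Values $t_j$ that are not observed only add stretches on which both $\wh N_z$ are constant.
Thus $\wh R_n$, like every statistic below, uses the outcomes only through their observed pooled ranks.
Without covariates the weights are constant within arms, and $\wh R_n$ is exactly the unadjusted estimator of \citet{LY}.
With covariates it adjusts the threshold as well as the treated proportion, and it needs no estimate of the slope.
Some weights may be negative, which the proofs allow.

\subsection{Asymptotic normality}

In the rest of this section, $\alpha=\alpha_n$ is any sequence in $(0,1)$.

\begin{assumption}\label{a:lin}
For every fixed $M>0$, $\Lambda(\alpha_n;M)\to0$.
\end{assumption}

\begin{assumption}\label{a:dim}
$\eps(\alpha_n)\to0$.
\end{assumption}

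Assumption~\ref{a:lin} permits atoms, because $R_n$ is affine across a group of tied control outcomes.
Assumption~\ref{a:dim} is easy to check in two cases.
If the covariates are the indicators of a partition, then $\|e_z\|_\infty\le1$, and it suffices that $d+1=o(\kappa_z^2)$ for both $z$.
For general covariates, put $\bar h=\max_ih_{ii}$.
Both $\sqrt{d_z}$ and $\|e_z\|_\infty$ are at most $1+\bar h^{1/2}\|y_z^c\|$, where $y_z=y_z(\theta_\alpha)$. Therefore
\begin{equation}\label{e:lev}
s\ge c(\|y_1^c\|+r\|y_0^c\|)\quad\Longrightarrow\quad \eps\le C(\bar h^{1/2}+\kappa_0^{-1}+\kappa_1^{-1}).
\end{equation}
When the leverages are of comparable size, \eqref{e:lev} allows $d=o(n)$ even in the tail, where $d$ may far exceed the number of exceedances.

\begin{theorem}\label{t:clt}
Under Assumptions~\ref{a:lin} and~\ref{a:dim},
\[
n\{\wh R_n(\alpha)-R_n(\alpha)\}=\zeta^\top u(\alpha)+o_P(s).
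\]
If also $\liminf\sigma/s>0$, then $n\{\wh R_n(\alpha)-R_n(\alpha)\}/\sigma\xrightarrow{d}\mathcal N(0,1)$.
\end{theorem}

\begin{proposition}\label{p:contain}
Assumptions~\ref{a:lin} and~\ref{a:dim} and the condition $\liminf\sigma/s>0$ follow from each of these sets of conditions in \citet{LY}: Assumptions 1--3 without covariates, Assumptions 1--4 with their covariates, and Assumption 6 without covariates.
\end{proposition}

Theorem~\ref{t:clt} thus contains their Theorems 1 and 5(ii), and it yields the adjusted variance of their Theorem 3 under weaker conditions.

\subsection{Variance estimation and confidence intervals}

Let $\wh\mu_z(\theta)$ be the mean of $y_{iz}(\theta)$ over arm $z$. The vector
\[
\wh v_z(\theta)=(\one+w_z)\circ\Bigl[y_z(\theta)-\wh\mu_z(\theta)\one-H\bigl\{(\one+w_z)\circ(y_z(\theta)-\wh\mu_z(\theta)\one)\bigr\}\Bigr]
\]
contains the scaled residuals of arm $z$ and is observable.
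Put $\wh s_z=\|\wh v_z(\wh\theta_\alpha)\|$.
We estimate the slope over one standard error of the control count:
\[
\wh r(\alpha)=\frac{\wh R_n(\alpha+\wh s_0/n)-\wh R_n(\alpha-\wh s_0/n)}{2\wh s_0/n},
\]
with $\wh r=0$ if $\wh s_0=0$. There is no bandwidth constant to choose. Define
\[
\wh s^{\,2}=\wh s_1^{\,2}+\wh r^{\,2}\wh s_0^{\,2},\qquad \wh\sigma_+=\sqrt{p_0}\,\wh s_1+\sqrt{p_1}\,|\wh r|\,\wh s_0 .
\]
The second statistic targets the Cauchy--Schwarz bound of \citet{N},
\[
\sigma_+=(p_0/p_1)^{1/2}\|e_1\|+(p_1/p_0)^{1/2}r\|e_0\|,\qquad \sigma\le\sigma_+\le s .
\]

\begin{theorem}\label{t:interval}
Under Assumptions~\ref{a:lin} and~\ref{a:dim}, the following hold for $\eta\in(0,1)$:
\begin{enumerate}
\item $\wh s/s\xrightarrow{p}1$ and $\wh\sigma_+/\sigma_+\xrightarrow{p}1$.
\item The interval $\wh R_n(\alpha)\pm z_{1-\eta/2}\wh\sigma_+/n$ contains $R_n(\alpha)$ with probability at least $1-\eta-o(1)$.
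The probability tends to $1-\eta$ if $\sigma/\sigma_+\to1$.
\end{enumerate}
\end{theorem}

In our units, the variance estimators of \citet{LY} target $\sigma^2+\|y_1^c-ry_0^c\|^2$, which is at least $s^2$.
Our interval is therefore asymptotically no longer in each setting of Proposition~\ref{p:contain}.
Moreover, $\sigma/\sigma_+\to1$ whenever one of $\|e_1\|$ and $r\|e_0\|$ is negligible relative to the other.
This happens in their tail setting when the index of regular variation differs from one.
There, even without covariates, our interval has asymptotically exact coverage and, for $p=1/2$, is shorter by a factor $\sqrt2$.

\section{Simultaneous inference}

Let $\A_n$ be a nonempty subset of $(0,1)$.
Call $\mathcal B\subset\A_n$ a \emph{block} if, for all $\alpha,\alpha'\in\mathcal B$ and $z=0,1$,
\[
|N_z(\theta_\alpha)-N_z(\theta_{\alpha'})|\le\kappa_z(\alpha)^2,\qquad \kappa_z(\alpha')\le2\kappa_z(\alpha).
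\]
The number of blocks needed to cover $\A_n$ measures the multiplicity of the problem.

\begin{assumption}\label{a:unif}
For some $L=L_n\ge1$, the set $\A_n$ is a union of at most $e^{L}$ blocks, and
\[
L^6\sup_{\alpha\in\A_n}\eps(\alpha)\to0,\qquad L\sup_{\alpha\in\A_n}\Lambda(\alpha;M\sqrt L)\to0\quad\text{for every fixed }M>0.
\]
\end{assumption}

For bounded $L$, this is the uniform version of Assumptions~\ref{a:lin} and~\ref{a:dim}.
We have not optimized the powers of $L$.
Let $g,g'$ be independent standard normal vectors in $\mathbb R^n$, independent of $Z$, and define
\begin{gather*}
\G(\alpha)=\frac{\sqrt{p_0p_1}\,g^\top u}{s},\qquad
\bar\G(\alpha)=\frac{g^\top e_1/\sqrt{p_1}-r\,g'^\top e_0/\sqrt{p_0}}{s},\\
\wh\G(\alpha)=\frac{g^\top\{\wh v_1(\wh\theta_\alpha)-\wh r\,\wh v_0(\wh\theta_\alpha)\}}{\wh s},
\end{gather*}
with $0/0=0$.
The process $\G$ approximates the estimation error, and $\bar\G$ is its conservative counterpart with unit variance.
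Write $\|\cdot\|_{\A_n}$ for the supremum norm on $\A_n$.
Let $\wh c_{1-\eta}$ be the $(1-\eta)$-quantile of $\|\wh\G\|_{\A_n}$ given the data, which can be simulated by drawing $g$.

\begin{theorem}\label{t:band}
Under Assumption~\ref{a:unif}, the following hold:
\begin{enumerate}
\item $\|\{n(\wh R_n-R_n)-\zeta^\top u\}/s\|_{\A_n}=o_P(1/L)$ and $\|\wh s/s-1\|_{\A_n}=o_P(1/L)$.
\item If $\sigma/s\ge c$ on $\A_n$, then
\[
\sup_{x}\bigl|\Pr\{\|n(\wh R_n-R_n)/s\|_{\A_n}\le x\}-\Pr(\|\G\|_{\A_n}\le x)\bigr|\to0 .
\]
\item For every $\eta\in(0,1)$,
\[
\liminf_{n\to\infty}\Pr\bigl\{|\wh R_n(\alpha)-R_n(\alpha)|\le\wh c_{1-\eta}\,\wh s(\alpha)/n\ \text{ for all }\alpha\in\A_n\bigr\}\ge1-\eta .
\]
\item If $\|e_0\|\ge c\kappa_0$ on $\A_n$, then the conditional law of $\|\wh\G\|_{\A_n}$ is within $o_P(1)$ of the law of $\|\bar\G\|_{\A_n}$ in Kolmogorov distance, and $\wh c_{1-\eta}=O_P(\sqrt L)$.
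\end{enumerate}
\end{theorem}

On a fixed interval, Theorem~\ref{t:band} gives a functional limit theorem with a growing number of covariates.

\begin{corollary}\label{c:fclt}
Let Assumption~\ref{a:unif} hold on a fixed compact interval $\A\subset(0,1)$.
Suppose that $r_n$ converges uniformly to a continuous function and that $p_0p_1u(\alpha)^\top u(\alpha')/n\to K(\alpha,\alpha')$ pointwise.
Then $\sqrt n(\wh R_n-R_n)$ converges weakly in $\ell^\infty(\A)$ to a centered Gaussian process with covariance $K$.
The conditions of Theorem 4 of \citet{LY} imply these conditions with $d=0$.
\end{corollary}

The next result shows how far into the tails the band reaches.
When the population is drawn at random, independently of $Z$, we say that an assumption holds \emph{in probability} if its limits hold in probability and its inequalities hold with probability tending to one.
Our theorems then apply conditionally on the population, by passing to almost surely convergent subsequences.
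The target is still $R_n$.

\begin{corollary}\label{c:whole}
Let the pairs $\{Y_i(0),Y_i(1)\}$ be independent draws from a law with continuous marginals.
Suppose that its ROC curve $R$ maps $(0,1)$ onto $(0,1)$ and has a derivative $r>0$ with $|(\log r)'(\alpha)|\le C/\{\alpha(1-\alpha)\}$.
For $k_n\ge(\log n)^3$ with $k_n=o(n)$, let
\[
\A_n=\{\alpha:\ \alpha\text{ and }R(\alpha)\text{ lie in }[k_n/n,\,1-k_n/n]\}.
\]
Suppose that, in probability, $\|e_z(\alpha)\|\ge c\|y_z^c(\theta_\alpha)\|$ on $\A_n$ for $z=0,1$, and that either $\bar h(\log\log n)^{12}\to0$, or the covariates are the indicators of a partition with $d(\log\log n)^{12}/k_n\to0$.
Then Assumption~\ref{a:unif} holds in probability with $L=C\log\log n$.
The band has asymptotic coverage at least $1-\eta$ on $\A_n$, and $\wh c_{1-\eta}=O_P\{(\log\log n)^{1/2}\}$.
\end{corollary}

Without covariates, only the conditions on the outcome law are needed.
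The derivative bound is of the type introduced by \citet{CR}, and every binormal curve satisfies it.

\section{Tail inference}

We now ask which covariate columns should be used when $\alpha_n\to0$.
A fixed list is not enough.

\begin{proposition}\label{p:nogain}
Let $H$ be formed from centered covariates $X_i$ of fixed dimension whose covariance matrix has a positive-definite limit, and suppose that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\|X_i\|^2\ind(\|X_i\|>K)=0 .
\]
If $\alpha_n\to0$ and $R_n(\alpha_n)\to0$, then adjustment lowers $\sigma^2$ by only $o\{nR_n(\alpha_n)+r^2n\alpha_n\}$.
\end{proposition}

Under Assumption 6 of \citet{LY}, the unadjusted $\sigma^2$ has exact order $nR_n(\alpha_n)+r^2n\alpha_n$.
The relative gain from even the best linear coefficient therefore vanishes.

To describe what is attainable, let $\{X_i,Y_i(0),Y_i(1)\}$ be independent draws from a fixed law $P$ with continuous outcome marginals and ROC curve $R$.
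Let $\alpha=\alpha_n$ be bounded away from one, and let $q$ be the upper $\alpha$-quantile of $Y(0)$.
For a slope $r=r_n\ge0$, put
\begin{gather*}
m_z=\Pr\{Y(z)>q\mid X\},\qquad \nu_z=\E\{m_z(1-m_z)\},\qquad s_*^2=n(\nu_1+r^2\nu_0),\\
U=\frac{\ind\{Y(1)>q\}-m_1}{p_1}+r\,\frac{\ind\{Y(0)>q\}-m_0}{p_0},\qquad \sigma_*^2=np_0p_1\E U^2 .
\end{gather*}
We form $H$ from the indicators of the $D_n$ occupied cells of a nonrandom partition of the covariate space.
The partition may change with $n$.

\begin{assumption}\label{a:iid}
The following conditions hold:
\begin{enumerate}
\item For every fixed $M>0$, $\sup_{|t|\le M\sqrt{n\alpha}}|nR(\alpha+t/n)-nR(\alpha)-rt|=o(s_*)$.
\item $D_n+\sqrt{n\alpha}=o_P(n\nu_0)$ and $D_n+r\sqrt{n\alpha}=o_P(n\nu_1)$.
\item For $z=0,1$, some function $f_z$ that is constant on cells satisfies $\E\{m_z-f_z(X)\}^2=o(\nu_z)$.
\end{enumerate}
\end{assumption}

Let $Q$ be the law with the same $\{X,Y(0)\}$ and $\{X,Y(1)\}$ marginals as $P$ under which the two outcomes are independent given $X$.
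Let $\mathcal P_n(K)$ be the set of laws $P'\ll P$ with $\E_P(dP'/dP-1)^2\le K/n$.

\begin{theorem}\label{t:eff}
Under Assumption~\ref{a:iid}, the following hold:
\begin{enumerate}
\item Assumptions~\ref{a:lin} and~\ref{a:dim} hold in probability. Up to errors $o_P(s_*^2)$, we have $\|e_1\|^2=n\nu_1$, $r^2\|e_0\|^2=nr^2\nu_0$ and $\sigma^2=\sigma_*^2$.
\item Suppose that $P\ge c_0Q$ as measures for some $c_0>0$.
Then $n\{\wh R_n(\alpha)-R_n(\alpha)\}/\sigma_*\xrightarrow{d}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_n(K)$, for each fixed $K$.
Moreover, every sequence of estimators $T_n$ satisfies, for all $x>0$,
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\inf_{P'\in\mathcal P_n(K)}\Pr_{P'}\{n|T_n-R_n(\alpha)|\le x\sigma_*\}\le2\Phi(x)-1 .
\]
\end{enumerate}
\end{theorem}

Thus $\wh R_n$ attains the bound.
The condition $P\ge c_0Q$ holds under conditional independence.
It also holds for $(1-c_0)P+c_0Q$, whatever $P$ is, and this mixture has the same observed-data law as $P$.
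Some such condition is needed: if $Y(1)=Y(0)$ under $P$, then $R_n(\alpha)=\alpha$ throughout $\mathcal P_n(K)$.

A simple grid is enough for Assumption~\ref{a:iid}(iii).

\begin{proposition}\label{p:grid}
Let $X\in\mathbb R^k$ have a finite moment of some positive order, and let $W=\operatorname{arsinh}X$ coordinatewise.
Take as cells the cubes of a grid for $W$ with side $\delta_n\to0$.
Then $D_n=O_P\{(\log n/\delta_n)^k\}$, and Assumption~\ref{a:iid}(iii) holds in either of these cases:
\begin{enumerate}
\item $\alpha$ is fixed and $\nu_0,\nu_1>0$.
\item $W$ has a density with Lipschitz logarithm, each $m_z$ is monotone in each coordinate in a fixed direction, and $\delta_n\E m_z=o(\nu_z)$.
\end{enumerate}
\end{proposition}

As an example, take the simulation model of \citet{LY},
\[
Y(0)=2X_1+2X_2+\xi_0,\qquad Y(1)=1+X_1+3X_2+\xi_1,
\]
where $X_1,X_2,\xi_0,\xi_1$ are independent $t_3$ variables.
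Let $\alpha\to0$ and $\tau=\Pr(\xi_0>q)$.
The regularly varying tails of these independent summands add asymptotically, as do their densities.
Hence $\alpha\sim17\tau$, $R(\alpha)\sim29\tau$ and $R'(\alpha)\to r=29/17$.
To first order, both outcomes exceed $q$ when $X_1>q$ or $X_2>q/2$, which has probability $\sim9\tau$.
Also, $\E m_z^2$ is the exceedance probability obtained by replacing $\xi_z$ with the minimum of two independent copies.
That minimum has a negligible upper tail, so $\nu_z\sim\tau$.

By Proposition~\ref{p:grid}(ii), Assumption~\ref{a:iid} holds in this model if $n\alpha/(\log n)^2\to\infty$ and $\delta_n\to0$ slowly enough.
For $p=1/2$ we obtain the following limits.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\sigma^2/(n\tau)$ & Interval length$/(2z_{1-\eta/2}\sqrt{\tau/n})$\\
\hline
None or linear, Neyman bound & $29+17r^2+18r\approx109.2$ & $(58+34r^2)^{1/2}\approx12.53$\\
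Grid, Theorem~\ref{t:interval} & $1+r^2\approx3.91$ & $1+r\approx2.71$\\
\hline
\end{tabular}
\end{center}
The variance falls by a factor of about $27.9$ and the length by a factor of about $4.6$.
These are asymptotic ratios, and we make no claim about the gain at a given sample size.

The gain can be unbounded.
Let $Y(z)=X+\xi_z$, where $X$ is $t_3$, the $\xi_z$ are standard normal, and all three are independent.
Then $R(\alpha)=\alpha$ and, as $\alpha\to0$,
\[
\nu_z=\E\{\Phi(X-q)\Phi(q-X)\}\asymp q^{-4}\asymp\alpha^{4/3}.
\]
If $n\alpha^{5/3}/\log n\to\infty$, Assumption~\ref{a:iid} holds whenever $\log n/(n\alpha^{4/3})\ll\delta_n\ll\alpha^{1/3}$.
The error of $\wh R_n(\alpha)$ then has order $\alpha^{2/3}n^{-1/2}$, which is optimal in the sense of Theorem~\ref{t:eff}.
Without adjustment, or with linear adjustment, the order is $\alpha^{1/2}n^{-1/2}$.

\appendix
\section*{Supplementary Material}

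\section{Auxiliary results}

Let $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ denote the subexponential and sub-Gaussian Orlicz norms.
We use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\xi$ has independent centered entries bounded by one, then $\|\xi^\top v\|_{\psi_2}\le C\|v\|$, and $\|\xi^\top A\xi\|_{\psi_1}\le C\|A\|_F$ for every $A$ with zero diagonal \citep{Ho,RV}.
\item Let $N$ be continuous and nondecreasing on an interval, with total increase $x$.
If a process $V$ has continuous paths and $\|V(\theta)-V(\theta')\|_{\psi_1}\le|N(\theta)-N(\theta')|^{1/2}$, then its oscillation on that interval has $\psi_1$-norm at most $C\sqrt x$.
This is Corollary 2.2.5 of \citet{VW}, since the packing number at radius $\delta$ is at most $1+x/\delta^2$.
\item If $G$ is a centered Gaussian vector in $\mathbb R^m$ with all variances at least $c$, then $\Pr(x<\|G\|_\infty\le x+\delta)\le C\delta\{\log(2m)\}^{1/2}$.
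This is Nazarov's inequality \citep[Lemma A.1]{CCK17}.
\item Adding a positive semidefinite matrix to the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{An}.
\item If $\one^\top v=0$ and $\|v\|_\infty/\|v\|\to0$, then $\zeta^\top v/(\sqrt{p_0p_1}\|v\|)\xrightarrow{d}\mathcal N(0,1)$ \citep{H}.
\end{enumerate}

We also use H\'ajek's coupling.
Let $n_1+D$ be binomial$(n,p)$ and independent of $Z$.
Obtain $B$ from $Z$ by switching $D$ uniformly chosen zeros if $D\ge0$, and $|D|$ uniformly chosen ones otherwise.
Then $B$ has independent Bernoulli$(p)$ entries.

\begin{lemma}\label{l:conc}
For large $n$, $\|\zeta^\top v\|_{\psi_2}\le C\|v\|$ for every $v$, and $\|\zeta^\top A\zeta\|_{\psi_1}\le C\|A\|_F$ for every $A$ with zero diagonal.
\end{lemma}

\begin{proof}
Put $\xi=B-p\one$, and let $\mu$ be the fraction switched in the affected arm, so that $\mu\le C|D|/n$.
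In both cases $\E(\xi_i\mid Z,D)=(1-\mu)\zeta_i+D/n$.
For $i\ne j$, the conditional covariance of $\xi_i$ and $\xi_j$ is $O(1/n)$.
Since $\E D=0$ and $\E D^2\le n$,
\[
\E(\xi\mid Z)=(1-\E\mu)\zeta,\qquad \E(\xi_i\xi_j\mid Z)=\E(1-\mu)^2\,\zeta_i\zeta_j+O(1/n)\quad(i\ne j),
\]
and both multipliers tend to one.
As $\sum_{i,j}|A_{ij}|\le n\|A\|_F$, it follows that $\E(\xi^\top A\xi\mid Z)$ differs from $\E(1-\mu)^2\,\zeta^\top A\zeta$ by at most $C\|A\|_F$.
Conditional expectation contracts Orlicz norms, so (F1) gives both bounds.
\end{proof}

The next lemma follows the argument of \citet{CCK13}.
We include the proof because we need a version with no factor $\log n$.

\begin{lemma}\label{l:max}
Let $G,G'$ be random vectors in $\mathbb R^m$, let $\delta>0$, and put $\beta=\log(2m)/\delta$.
For all $x$,
\[
\Pr(\|G\|_\infty\le x)\le\Pr(\|G'\|_\infty\le x+2\delta)+\mathrm{err},
\]
and likewise with $G$ and $G'$ exchanged, in the following cases:
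\begin{enumerate}
\item Both vectors are centered Gaussian, their covariances differ entrywise by at most $\Delta$, and $\mathrm{err}=C\Delta\beta/\delta$.
\item $G=\sum_i\xi_iv_i$ and $G'=\sum_i\xi_i'v_i$, where the $\xi_i$ are independent, centered and bounded by one, and the $\xi_i'$ are independent centered normals with the same variances.
Here $\|v_i\|_\infty\le b\le1/\beta$, $\max_j\sum_iv_{ij}^2\le C$, and $\mathrm{err}=Cb\beta^2/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F(w)=\beta^{-1}\log\sum_j2\cosh(\beta w_j)$ lies between $\|w\|_\infty$ and $\|w\|_\infty+\delta$.
Let $f=\chi\{(F-x-\delta)/\delta\}$, where $\chi$ decreases smoothly from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$.
It suffices to bound $|\E f(G)-\E f(G')|$.

Let $\pi_j(w)$ be probabilities proportional to $\cosh(\beta w_j)$.
The $k$th derivative of $F$ in direction $v$ is $\beta^{k-1}$ times the $k$th cumulant of a variable whose absolute value is $|v_j|$ with probability $\pi_j$. Hence
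\[
\sum_{j,k}|\partial_j\partial_kf|\le C\beta/\delta,\qquad |\partial_v^3f(w)|\le C\beta^2\delta^{-1}\sum_j\pi_j(w)|v_j|^3 .
\]
Take $G,G'$ independent, and put $W=\sqrt t\,G+\sqrt{1-t}\,G'$.
In case (i), Gaussian integration by parts bounds $|d\E f(W)/dt|$ by $C\Delta\beta/\delta$.

In case (ii), write $W=\sum_ix_iv_i$ with $x_i=\sqrt t\,\xi_i+\sqrt{1-t}\,\xi_i'$, and let $\dot x_i=dx_i/dt$.
Then $d\E f(W)/dt=\sum_i\E\{\dot x_i\partial_{v_i}f(W)\}$ and $\E\dot x_i=\E\dot x_ix_i=0$.
Expand the $i$th term around $W-x_iv_i$, which is independent of $(x_i,\dot x_i)$. Only the Taylor remainder contributes.
Because $\beta b\le1$, a shift by $x_iv_i$ changes $\pi_j$ by a factor of at most $e^{2|x_i|}$.
Using this once for the remainder and once to return from $W-x_iv_i$ to $W$, we get
\[
\Bigl|\frac{d}{dt}\E f(W)\Bigr|\le C\{t^{-1/2}+(1-t)^{-1/2}\}\frac{\beta^2}{\delta}\sum_j\E\pi_j(W)\sum_i|v_{ij}|^3 .
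\]
The double sum is at most $Cb$. Integration over $t$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{t:clt}--\ref{t:band}}

We begin with Theorem~\ref{t:band}.
By a diagonal argument, Assumption~\ref{a:unif} still holds when $L$ is multiplied by any factor that diverges slowly enough.
We may therefore assume that $L\to\infty$.
Write $\eps=\sup_{\A_n}\eps(\alpha)$ and $\rho=L^{-5}$.
Since $d_z\ge1$ and $\kappa_0\le\sqrt n$,
\begin{equation}\label{e:small}
1/\kappa_z\le\eps=o(L^{-6}),\qquad L^{12}=o(n).
\end{equation}
All order symbols in this section are uniform over $\A_n$.

\paragraph*{Step 1: a finite net.}
Put $\gamma_1=1/s$ and $\gamma_0=r/s$, so that $\gamma_z\kappa_z\le1$.
Fix a point $\alpha'$ in a block.
The four functions $N_z(\theta_\alpha)/\kappa_z(\alpha')^2$ and $\gamma_z(\alpha)\kappa_z(\alpha')$ of $\alpha$ vary by at most $2$ on the block.
Cut their ranges into intervals of length $\rho/4$, and choose one level from each resulting nonempty class.
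This gives $\Net\subset\A_n$ with $|\Net|\le Ce^L\rho^{-4}\le e^{2L}$ for large $n$.
Every $\alpha$ has a representative $a\in\Net$, equal to $\alpha$ if $\alpha\in\Net$, such that $\kappa_z(a)/\kappa_z(\alpha)\in[1/2,2]$ and
\begin{equation}\label{e:net}
|N_z(\theta_\alpha)-N_z(\theta_a)|\le\rho\kappa_z(a)^2,\qquad |\gamma_z(\alpha)-\gamma_z(a)|\le\rho/\kappa_z(a).
\end{equation}
Say that $\theta$ is \emph{$z$-near} $a$ if $|N_z(\theta)-N_z(\theta_a)|\le2\rho\kappa_z(a)^2$.

Call a process $V$ with continuous paths \emph{$z$-regular} if $\|V(\theta)-V(\theta')\|_{\psi_1}\le C\|y_z(\theta)-y_z(\theta')\|$.
By \eqref{e:path}, (F2) and a union bound, such a process satisfies, with probability tending to one, for all $a\in\Net$ and all integers $l\ge1$,
\begin{equation}\label{e:osc}
|V(\theta)-V(\theta_a)|\le C(L+l)(2^l\rho)^{1/2}\kappa_z(a)\quad\text{if }|N_z(\theta)-N_z(\theta_a)|\le2^l\rho\kappa_z(a)^2 .
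\end{equation}
In particular, the difference is $O(L^{-3/2}\kappa_z)$ when $\theta$ is $z$-near $a$.

\paragraph*{Step 2: the weighted counts.}
Fix an arm and drop the subscript $z$ from vectors.
Let $E_z=\wh N_z-N_z$ and $\mathcal Q(y)=\sum_{i\ne j}h_{ij}w_iw_jy_i$.
Since the weights sum to $n$,
\begin{align}
E_z(\theta)&=(1+\bar\ell)\,w^\top y^c-w^\top H^\circ y^c-\mathcal Q(y^c)\label{e:dec1}\\
&=w^\top(I-H)y+\bar\ell\,w^\top y^c+\sum_ih_{ii}w_iy_i^c-\mathcal Q(y^c),\label{e:dec2}
\end{align}
where $y=y_z(\theta)$.
As $\sum_jh_{ij}^2=h_{ii}$, Lemma~\ref{l:conc} gives $\|\mathcal Q(y)\|_{\psi_1}\le C(\sum_ih_{ii}y_i^2)^{1/2}$ for every vector $y$.
The operator norm of $H^\circ$ is at most one.
Hence the three processes $w^\top y^c$, $w^\top H^\circ y^c$ and $\mathcal Q(y^c)$ are $z$-regular, and so is $w^\top(I-H)y$.

The variable $\bar\ell=(\one+w)^\top H^\circ w/n$ is bounded by $C$, and it has $\psi_1$-norm $O(n^{-1/2})$ by Lemma~\ref{l:conc}.
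By \eqref{e:dec1}, therefore, \eqref{e:osc} holds for $E_z$ as well.
Applying Lemma~\ref{l:conc} and a union bound to \eqref{e:dec2} gives, with probability tending to one, for all $a\in\Net$,
\begin{equation}\label{e:point}
|w_z^\top e_z(a)|\le C\sqrt L\,\kappa_z,\qquad |E_z(\theta_a)-w_z^\top e_z(a)|\le CL^2\sqrt{d_z}=o(L^{-4}\kappa_z).
\end{equation}
From now on we work on the event where these bounds hold.
If $a$ represents $\alpha$, then $\theta_\alpha$ is $z$-near $a$, so
\begin{equation}\label{e:near}
E_z(\theta)=w_z^\top e_z(\alpha)+O(L^{-3/2}\kappa_z)=O(\sqrt L\,\kappa_z)\quad\text{if $\theta$ is $z$-near $a$.}
\end{equation}

\paragraph*{Step 3: inversion.}
Let $|t|\le\sqrt L\,\kappa_0(\alpha)$.
By \eqref{e:small}, every quantity of order $\sqrt L\,\kappa_0$ is $o\{n\alpha(1-\alpha)\}$, so all levels considered below lie in $(0,1)$.
Let $\theta$ be any solution of $\wh N_0(\theta)=n\alpha+t$.
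With $\kappa=\kappa_0(a)$, \eqref{e:net} and \eqref{e:point} give
\[
|N_0(\theta)-N_0(\theta_a)|\le\rho\kappa^2+C\sqrt L\,\kappa+|E_0(\theta)-E_0(\theta_a)| .
\]
Suppose that the left side lies in $(2^{l-1}\rho\kappa^2,2^l\rho\kappa^2]$ for some $l\ge2$.
Dividing by $2^l\rho\kappa^2$ and using \eqref{e:osc} yields
\[
\frac12\le\frac14+\frac{C\sqrt L}{\rho\kappa}+\frac{CL}{\sqrt\rho\,\kappa},
\]
which contradicts \eqref{e:small} for large $n$.
Thus every solution is $0$-near $a$, whether or not $\wh N_0$ is monotone.

It follows that $N_0(\theta)-n\alpha=t-E_0(\theta)=O(\sqrt L\,\kappa_0)$.
The number $N_1(\theta)/n$ lies between the value and the left limit of $R_n$ at $N_0(\theta)/n$.
Assumption~\ref{a:unif} therefore gives
\[
N_1(\theta)-nR_n(\alpha)=r\{t-E_0(\theta)\}+o(s/L).
\]
This is $O(\sqrt L\,s)=o(\rho s^2)$, so $\theta$ is also $1$-near $a$.
Now add $E_1(\theta)$, and use \eqref{e:near} and $w_1^\top e_1-rw_0^\top e_0=\zeta^\top u$. We obtain
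\begin{equation}\label{e:exp}
n\wh R_n(\alpha+t/n)=nR_n(\alpha)+rt+\zeta^\top u(\alpha)+o(s/L),\qquad |t|\le\sqrt L\,\kappa_0 .
\end{equation}

\paragraph*{Step 4: residuals and slope.}
Direct calculation shows that, at $\theta_a$,
\[
\wh v_z=(\one+w)\circ\bigl\{e-H(w\circ y^c)+n^{-1}(w^\top y^c)Hw\bigr\}.
\]
The diagonal part of the quadratic form $\|H(w\circ y^c)\|^2$ in $w$ is at most $Cd_z$.
Its off-diagonal part has Frobenius norm at most $\sqrt{d_z}$.
Also $\|Hw\|\le C\sqrt n$ and $\|y^c\|\le\sqrt n$.
By Lemma~\ref{l:conc}, with probability tending to one,
\[
\|\wh v_z(\theta_a)-(\one+w_z)\circ e_z(a)\|\le C\sqrt{Ld_z}\le C\sqrt L\,\eps\kappa_z\qquad(a\in\Net).
\]
For $e=e_z(a)$ and $e'=e_z(a')$, the inner product of $(\one+w)\circ e$ and $(\one+w)\circ e'$ is $\{e^\top e'+w^\top(e\circ e')\}/p_z$, and $\|e\circ e'\|\le\eps\kappa_z(a)\kappa_z(a')$.
A union bound over pairs gives, with probability tending to one,
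\begin{equation}\label{e:gram}
\bigl|\wh v_z(\theta_a)^\top\wh v_z(\theta_{a'})-e_z(a)^\top e_z(a')/p_z\bigr|\le C\sqrt L\,\eps\,\kappa_z(a)\kappa_z(a')\qquad(a,a'\in\Net).
\end{equation}
We add this bound to our event.

For every $Z$, the map $y_z\mapsto\wh v_z$ is linear with operator norm at most $C$.
By \eqref{e:path} and Step 3,
\begin{equation}\label{e:vnear}
\|\wh v_z(\wh\theta_\alpha)-\wh v_z(\theta_a)\|+\|e_z(\alpha)-e_z(a)\|\le C\sqrt\rho\,\kappa_z .
\end{equation}
Together with \eqref{e:gram}, this gives the first part of
\begin{equation}\label{e:slope}
\wh s_z=\|e_z(\alpha)\|/\sqrt{p_z}+O(L^{-5/2}\kappa_z),\qquad |\wh r-r|\,\wh s_0=o(s/L).
\end{equation}
In particular $\wh s_0\le C\kappa_0$, so the second part follows from \eqref{e:exp} with $t=\pm\wh s_0$.
Hence $\wh s=s+o(s/L)$ and $\wh\sigma_+=\sigma_++o(s/L)$.
With \eqref{e:exp} at $t=0$, this proves (i).

\paragraph*{Step 5: Gaussian approximation.}
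Let $S=\zeta^\top u/s$, and write $\|\cdot\|_\Net$ for the maximum norm on $\Net$.
Each of $S$, $\G$ and $\bar\G$ has the form $\gamma_1(\alpha)V_1(\theta_\alpha)-\gamma_0(\alpha)V_0(\theta_\alpha)$, where $V_z$ is $z$-regular and $\|V_z(\theta_a)\|_{\psi_2}\le C\kappa_z(a)$.
By \eqref{e:net} and \eqref{e:osc}, any process of this form satisfies
\begin{equation}\label{e:disc}
\|\cdot\|_\Net=O_P(\sqrt L),\qquad \|\cdot\|_{\A_n}=\|\cdot\|_\Net+O_P(L^{-3/2}).
\end{equation}

We have $\one^\top u=0$, $\|u\|\le Cs$ and $\|u\|_\infty\le C\eps s$.
Given $D$, the units switched in the coupling form a simple random sample of size $|D|$ from the whole population.
Bernstein's inequality remains valid for such samples \citep[Theorem 4]{Ho}. Since $|D|=O_P(\sqrt n)$,
\[
\|(B-Z)^\top u/s\|_\Net=O_P(\sqrt L\,n^{-1/4}+L\eps)=o_P(1/L).
\]
Apply Lemma~\ref{l:max}(ii) to $\xi=B-p\one$ with $\delta=1/L$ and $b=C\eps$.
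Then $\beta=O(L^2)$, and the error is $O(\eps L^5)=o(1)$.
Let $T=\|n(\wh R_n-R_n)/s\|_{\A_n}$.
Combining the last bounds with (i), we have, uniformly in $x$,
\begin{equation}\label{e:gauss}
\Pr(\|\G\|_\Net\le x-3/L)-o(1)\le\Pr(T\le x)\le\Pr(\|\G\|_\Net\le x+3/L)+o(1).
\end{equation}
If $\sigma/s\ge c$, then by (F3) a shift of order $o(L^{-1/2})$ changes the distribution function of $\|\G\|_\Net$ by $o(1)$.
Part (ii) now follows from \eqref{e:disc} and \eqref{e:gauss}.

\paragraph*{Step 6: the band.}
Let $\bar F$ be the distribution function of $\|\bar\G\|_\Net$.
By (F3), shifts of order $o(L^{-1/2})$ change $\bar F$ by $o(1)$.
The covariance of $\bar\G$ exceeds that of $\G$ by the Gram matrix of the vectors $(e_1-re_0)/s$.
So (F4) and \eqref{e:gauss} give $\Pr(T\le x)\ge\bar F(x)-o(1)$, with no condition on $\sigma/s$.
Let $\wh T$ be $T$ with $\wh s$ in place of $s$.
By (i) and \eqref{e:disc}, $\wh T=T+o_P(L^{-1/2})$. Hence, uniformly in $x$,
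\begin{equation}\label{e:cons}
\Pr(\wh T\le x)\ge\bar F(x)-o(1).
\end{equation}

Now condition on an assignment in the event of Steps 2 and 4, and put $V_z(\theta)=g^\top\wh v_z(\theta)$ and
\[
\G^*(\alpha)=\gamma_1(\alpha)V_1(\theta_\alpha)-\gamma_0(\alpha)V_0(\theta_\alpha).
\]
The vectors $\wh v_0$ and $\wh v_1$ have disjoint supports.
By \eqref{e:gram}, the covariances of $\G^*$ and $\bar\G$ on $\Net$ differ by $O(\sqrt L\,\eps)$.
Lemma~\ref{l:max}(i) with $\delta=1/L$ shows that $\|\G^*\|_\Net$ has conditional distribution function $\bar F+o(1)$.
By \eqref{e:vnear} and \eqref{e:slope}, $\wh\G(a)-\G^*(a)$ has conditional standard deviation $o(1/L)$.
Therefore $\|\wh\G-\G^*\|_\Net=o_P(L^{-1/2})$, and
\[
\Pr(\|\wh\G\|_{\A_n}\le x\mid Z)\le\Pr(\|\wh\G\|_\Net\le x\mid Z)=\bar F(x)+o(1),
\]
uniformly in $x$ and over the event.
On the event, $\wh c_{1-\eta}$ is thus at least a nonrandom $x_n$ with $\bar F(x_n)\to1-\eta$.
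Taking $x=x_n$ in \eqref{e:cons} proves (iii).

If $\|e_0\|\ge c\kappa_0$, then \eqref{e:slope} gives $|\wh r-r|\kappa_0=o(s/L)$.
The coefficients $1/\wh s$ and $\wh r/\wh s$ then differ from $\gamma_1$ and $\gamma_0$ by $o\{1/(L\kappa_1)\}$ and $o\{1/(L\kappa_0)\}$.
Given $Z$, the process $V_z$ is $z$-regular, and $\wh\theta_\alpha$ is $z$-near $a$.
So \eqref{e:net} and \eqref{e:osc} yield $\|\wh\G\|_{\A_n}=\|\G^*\|_\Net+o_P(L^{-1/2})$.
With \eqref{e:disc} for $\bar\G$, this proves the first claim in (iv).
It also shows that $\wh c_{1-\eta}\le C\sqrt L$ with probability tending to one.
The factor by which we enlarged $L$ may diverge arbitrarily slowly, so $\wh c_{1-\eta}=O_P(\sqrt L)$ for the original $L$. \qed

\begin{proof}[Proof of Theorems~\ref{t:clt} and~\ref{t:interval}]
Take $\A_n=\{\alpha_n\}$ and $L=1$.
The expansion is Theorem~\ref{t:band}(i).
Normality follows from (F5), because $\|u\|_\infty\le C\eps s$.
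Consistency of $\wh s$ and $\wh\sigma_+$ follows from Step 4 and $\sigma_+\ge cs$.
For coverage, pass to a subsequence along which $\sigma/s$ converges.
If the limit is positive, use normality and $\sigma\le\sigma_+$.
If it is zero, Chebyshev's inequality gives $\zeta^\top u=o_P(\sigma_+)$, and the coverage tends to one.
\end{proof}

\section{Proofs of Proposition~\ref{p:contain} and the corollaries}

\begin{proof}[Proof of Proposition~\ref{p:contain}]
Consider first a fixed $\alpha$.
Assumption 2 of \citet{LY} says that, for thresholds within $O(n^{-1/2})$ of the control quantile, both exceedance counts are linear up to $o(\sqrt n)$, with nonzero slopes of ratio $r$.
Groups of ties there have size $o(\sqrt n)$, and hence
\[
nR_n(\alpha+t/n)-nR_n(\alpha)=rt+o(\sqrt n)\qquad(|t|\le M\sqrt n).
\]
Ties being negligible, $\sigma^2/n$ tends to their positive limiting variance, unadjusted or adjusted.
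Thus $\sigma$, $s$ and $\kappa_0$ all have order $\sqrt n$.
Finally $\bar h\to0$, trivially for $d=0$ and by their Assumption 4 otherwise, so \eqref{e:lev} applies.

For the tail, let $H_{z,n}(v)$ be as in their Assumption 6.
It equals $N_z/n$ at the end of the group of ties that contains the upper $v$-quantile of the controls.
Hence $H_{1,n}(v')\le R_n(v)\le H_{1,n}(v)$ whenever $H_{0,n}(v')<v$.
Take $v'=v-\delta\sqrt{\alpha/n}$ with $\delta>0$ arbitrarily small.
Their Assumption 6(i) then gives
\[
nR_n(\alpha+t/n)-nR_n(\alpha)=rt+o\{\sqrt{nR(\alpha)}+r\sqrt{n\alpha}\}\qquad(|t|\le M\sqrt{n\alpha}).
\]
Also $nH_{z,n}(\alpha/2)\le\|y_z\|^2\le N_z\le nH_{z,n}(\alpha)=o(n)$ at $\theta_\alpha$.
By regular variation, $\|y_0^c\|^2\asymp n\alpha$ and $\|y_1^c\|^2\asymp N_1\asymp nR(\alpha)$, and both diverge.
Since $y_0^{c\top}y_1^c\ge-N_0N_1/n$, we get $\sigma^2\asymp s^2\asymp nR(\alpha)+r^2n\alpha$ and $\kappa_0\asymp\sqrt{n\alpha}$.
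The claim follows from the last display and \eqref{e:lev}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:fclt}]
Since $r$ is bounded, $s=O(\sqrt n)$ and $s=O(\kappa_0)$.
By Theorem~\ref{t:band}(i), it suffices to consider $n^{-1/2}\zeta^\top u$.
Finite-dimensional convergence follows from (F5) and the Cram\'er--Wold device, with Chebyshev's inequality in degenerate directions.

Applying local linearity in successive steps of length $\kappa_0/n$ gives $|R_n(\alpha)-R_n(\alpha')|\le C|\alpha-\alpha'|+O(n^{-1/2})$.
Split $\A$ into $m\ge2$ equal intervals.
By (F2), the largest oscillation of $n^{-1/2}w_z^\top e_z$ on these intervals has $\psi_1$-norm at most $Cm^{-1/2}\log m+o(1)$.
Together with the convergence of $r_n$, this gives asymptotic equicontinuity.

Under the conditions of Theorem 4 of \citet{LY}, the first paragraph of the preceding proof holds uniformly on $\A$.
As $\kappa_z\asymp\sqrt n$, a bounded number of blocks suffices.
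Continuity of the slope and convergence of the covariance follow from their Assumption 5.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:whole}]
With probability tending to one, every interval that contains an expected number $\mu$ of the $Y_i(z)$ contains $\mu+O(\sqrt{\mu\log n}+\log n)$ of them.
This follows from Bernstein's inequality for the $O(n^2)$ intervals between the $j/n$-quantiles, and monotonicity.
We work on this event. Almost surely there are no ties within an arm.

Put $K_0=n\alpha(1-\alpha)$ and $K_1=nR(\alpha)\{1-R(\alpha)\}$, both at least $k_n/2$.
The derivative bound gives $r(\alpha+t/n)/r(\alpha)=1+O(|t|/K_0)$ for $|t|\le K_0/2$, with the ratio also bounded away from zero.
Integrating on each side of $\alpha$ shows that $rK_0\le CK_1$.

Consider thresholds with $|N_0(\theta)-n\alpha|\le M\sqrt{LK_0}$.
Their expected control counts are $n\alpha+O(\sqrt{K_0\log n})$, and so $N_1(\theta_\alpha)=nR(\alpha)+o(K_1)$.
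It follows that
\[
\|e_z\|^2\asymp\|y_z^c\|^2\asymp K_z,\qquad \kappa_0^2\asymp K_0,\qquad s^2\asymp K_1+r^2K_0=O(n^2).
\]
Let $\Delta=(LK_0)^{1/4}\sqrt{\log n}$.
If the control counts at two such thresholds differ by $t$, the expected control counts differ by $t+O(\Delta)$.
The expected treated counts then differ by $rt+O(r\Delta)$, and the treated counts by $rt+O(r\Delta+\sqrt r\,\Delta+\log n)$.
Using $s\ge cr\sqrt{K_0}$ and $s\ge c(r^2K_0K_1)^{1/4}$, we find
\[
\Lambda(\alpha;M\sqrt L)=O\{L^{1/4}(\log n)^{-1/4}\}=o(1/L).
\]

We also have $\kappa_z^2\ge cN_z(1-N_z/n)$ at $\theta_\alpha$.
Cutting the ranges of $\log\{N_z/(n-N_z)\}$ and $\log\kappa_z$ into intervals of small fixed length therefore produces $O\{(\log n)^4\}$ blocks.
In the two covariate cases, $\eps\le C(\bar h^{1/2}+k_n^{-1/2})$ by \eqref{e:lev}, and $\eps\le C\{(d+1)/k_n\}^{1/2}$, respectively.
This verifies Assumption~\ref{a:unif}, and parts (iii) and (iv) of Theorem~\ref{t:band} apply.
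\end{proof}

\section{Proofs for tail inference}

\begin{proof}[Proof of Proposition~\ref{p:nogain}]
Split the sum below according to whether $\|X_i\|\le K$, and use $\|y_z\|^2\le N_z$. This gives
\[
\|Hy_z^c\|^2\le\frac Cn\Bigl\|\sum_iX_iy_{iz}\Bigr\|^2\le CN_z\Bigl\{\frac{K^2N_z}{n}+\frac1n\sum_i\|X_i\|^2\ind(\|X_i\|>K)\Bigr\}.
\]
Letting $n\to\infty$ and then $K\to\infty$ shows that $\|Hy_z^c\|^2=o(N_z)$.
The reduction in $\sigma^2$ is $p_0p_1\|H(y_1^c/p_1+ry_0^c/p_0)\|^2=o(N_1+r^2N_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}(i)]
Assumption~\ref{a:iid}(ii) implies $n\nu_z\to\infty$, and hence $1+r=o(s_*)$.
Consider the window of thresholds whose expected control counts are within $M\sqrt{n\alpha}$ of $n\alpha$.
For fixed $M'$ and large $M$, Chebyshev's inequality shows that it contains every $\theta$ with $|N_0(\theta)-n\alpha|\le M'\sqrt{n\alpha}$, with probability arbitrarily close to one.

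The window contains an expected number $\mu_0=O(\sqrt{n\alpha})=o(n\nu_0)$ of control outcomes.
By Assumption~\ref{a:iid}(i) and (ii), it contains an expected number $\mu_1=O(r\sqrt{n\alpha})+o(s_*)=o(s_*^2)$ of treated outcomes.
The centered count in arm $z$ oscillates over the window by $O_P(\sqrt{\mu_z})$.
This follows from the Dvoretzky--Kiefer--Wolfowitz inequality, conditionally on the number of outcomes in the window.
Fractional inclusion changes a count by at most one.
By Assumption~\ref{a:iid}(i), therefore,
\begin{equation}\label{e:win}
N_1-rN_0\ \text{ oscillates by $o_P(s_*)$ over the window.}
\end{equation}

Let $y_z^q$ be the vector of indicators $\ind\{Y_i(z)>q\}$, and regard $m_z$, $f_z$ and $U$ as vectors indexed by units.
Then $\|y_z(\theta_\alpha)-y_z^q\|^2\le\|y_z(\theta_\alpha)-y_z^q\|_1$ is at most the number of outcomes in the window, whenever the window contains $\theta_\alpha$.
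Since $Hf_z=f_z$,
\[
(I-H)y_z^q=(y_z^q-m_z)-H(y_z^q-m_z)+(I-H)(m_z-f_z).
\]
Given the covariates, the second term has expected squared norm at most $D_n$.
The third has expected squared norm $o(n\nu_z)$.
Consequently
\[
\|e_0-(y_0^q-m_0)\|^2=o_P(n\nu_0),\qquad \|e_1-(y_1^q-m_1)\|^2=o_P(s_*^2),\qquad \|u-U\|=o_P(s_*).
\]
By Chebyshev's inequality, $\|y_z^q-m_z\|^2/(n\nu_z)\xrightarrow{p}1$ and $\|U\|^2=n\E U^2+O_P\{(1+r)s_*\}$.
This proves the stated approximations, and it shows that $s\asymp s_*$ in probability.
Assumption~\ref{a:lin} now follows from \eqref{e:win}.
Assumption~\ref{a:dim} follows from $\|e_z\|_\infty\le1$, $d_z\le D_n+1$ and $\kappa_0\ge\|e_0\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}(ii)]
Since $\E_PU^2\ge c_0\E_QU^2$, we have $\sigma_*\asymp s_*$.
For $P'\in\mathcal P_n(K)$ and any event $\mathcal E$, the Cauchy--Schwarz inequality gives $\Pr_{P'}(\mathcal E)^2\le e^K\Pr_P(\mathcal E)$.
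Thus every $o_P$ statement under $P$ holds uniformly on $\mathcal P_n(K)$.
Part (i) and Theorem~\ref{t:clt}, applied conditionally on the population, give the normal limit.
With $V=U/\sigma_*$, they also give
\begin{equation}\label{e:S}
n(\wh R_n-R_n)/\sigma_*=S+o_P(1),\qquad S=\sum_i(Z_i-p)V_i .
\end{equation}
Here $np_0p_1\E V^2=1$ and $|V|\le b_n$ for some $b_n\to0$.

For the lower bound we adapt the H\'ajek--Le Cam argument to a random target.
We construct a prior under which $S$ is nearly standard normal given the data.
Let
\[
\varphi_z=(z-p)\E_P\{V\mid X,Y(z)\},\qquad \varphi=\varphi_0+\varphi_1,\qquad dP_h=dP+h\varphi\,dQ .
\]
We have $\E(\varphi_z\mid X)=0$ and $dQ/dP\le1/c_0$.
So for $|h|\le M$ and large $n$, $P_h$ is a probability law in $\mathcal P_n(CM^2)$.
Its $\{X,Y(z)\}$ marginal has density $1+h\varphi_z$ with respect to that of $P$.

Write $O_i=\{Z_i,X_i,Y_i(Z_i)\}$, let $A_i$ be $\varphi_{Z_i}$ evaluated at unit $i$, and put $A=\sum_iA_i$.
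Jensen's inequality gives $\mathcal I_n=\sum_i\E A_i^2\le1$.
Expanding one factor of $\E V^2$ into its two terms gives
\[
\E V^2\le Cn^{-1/2}\{(\E\varphi_0^2)^{1/2}+(\E\varphi_1^2)^{1/2}\},
\]
so $\mathcal I_n\ge c$.
Pass to a subsequence on which $\mathcal I_n\to\mathcal I\in[c,1]$.
Uniformly for $|h|\le M$, the observed log likelihood ratio is
\begin{equation}\label{e:lan}
\sum_i\log(1+hA_i)=hA-h^2\mathcal I/2+o_P(1).
\end{equation}

Given the data and $h$, the summands $S_i=(Z_i-p)V_i$ are independent, and
\[
\E_h(S_i^k\mid O_i)=\frac{\E_P(S_i^k\mid O_i)+h\,\E_Q(\varphi S_i^k\mid O_i)}{1+hA_i},\qquad k=1,2 .
\]
We have $\E_P(S_i\mid O_i)=A_i$.
The variables $A_i^2$, $\E_Q(\varphi S_i\mid O_i)$ and $\E_P(S_i^2\mid O_i)$ are $O(b_n^2)$ and have absolute means $O(1/n)$.
Given $Z$, each of their three sums therefore has variance $O(b_n^2)$.
The means of these sums are $\mathcal I_n$, $\sum_i(Z_i-p)\E_Q(\varphi V)=0$ and $1$.
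Expanding the denominator gives, uniformly for $|h|\le M$,
\[
\E_h(S\mid\text{data})=A-h\mathcal I+o_P(1),\qquad \operatorname{Var}_h(S\mid\text{data})=1-\mathcal I+o_P(1).
\]
By Lindeberg's theorem, this conditional law is within $o_P(1)$ of $\mathcal N(A-h\mathcal I,1-\mathcal I)$ in bounded Lipschitz distance.

Now let $h$ be uniform on $[-M,M]$.
By \eqref{e:lan}, its posterior is within $o_P(1)$, in total variation, of $\mathcal N(A/\mathcal I,1/\mathcal I)$ truncated to $[-M,M]$.
Under $P_h$, the variable $A-h\mathcal I$ has second moment at most $1+o(1)$.
Averaging over $h$ shows that the expected mass removed by truncation is at most $C/M$.
Without truncation, $A-h\mathcal I$ would have posterior law $\mathcal N(0,\mathcal I)$.
Hence the law of $S$ given the data is within $o_P(1)$, in bounded Lipschitz distance, of a law whose total variation distance from $\mathcal N(0,1)$ has mean at most $C/M$.

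Finally, \eqref{e:S} gives
\[
n(T_n-R_n)/\sigma_*=n(T_n-\wh R_n)/\sigma_*+S+o_P(1),
\]
and the first term on the right is a function of the data.
No interval of length $2x$ has standard normal probability above $2\Phi(x)-1$. Therefore
\[
\frac1{2M}\int_{-M}^M\Pr_{P_h}\{n|T_n-R_n|\le x\sigma_*\}\,dh\le2\Phi(x)-1+C/M+o(1).
\]
The infimum over $\mathcal P_n(CM^2)$ is at most this average.
The constants do not depend on the subsequence, and letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:grid}]
The moment condition gives $\max_i\|W_i\|=O_P(\log n)$, which bounds $D_n$.
In case (i), $m_z$ does not depend on $n$.
Approximate it in $L^2$ by a compactly supported continuous function of $W$, and use uniform continuity.

In case (ii), regard $m_z$ as a function of $W$, and let $v\in\{-1,1\}^k$ list the directions in which it increases.
Let $f_z$ be its value at the center of the cell.
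Both $m_z(W)$ and $f_z$ lie between $m_z(W-\delta_nv)$ and $m_z(W+\delta_nv)$.
A shift by $\pm\delta_nv$ changes the density of $W$ by a factor of at most $e^{C\delta_n}$. Hence
\[
\E(m_z-f_z)^2\le\E\{m_z(W+\delta_nv)-m_z(W-\delta_nv)\}\le(e^{C\delta_n}-e^{-C\delta_n})\E m_z=o(\nu_z).\qedhere
\]
\end{proof}

\end{document}
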